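\documentclass{article}
\usepackage[a4paper,left=26mm,right=26mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\lV}{\underline V}
\newcommand{\uV}{\overline V}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bf A sharp regularity threshold for the value\\ of a zero-sum game between two masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
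\maketitle

\begin{abstract}
We study the zero-sum differential game in which two densities on $\R^d$ are transported by velocity fields chosen by two opponents, and we determine how far the $H^1$ bound imposed on the fields by Bagagiolo, Capuani and Marzufero can be weakened. The fields have bounded speed and divergence, and each player is assigned a concave $L^p$ modulus of continuity $\omega$, with $1<p\le\infty$. For $d\ge2$, the lower and upper Elliott--Kalton values agree for all control-independent costs that are uniformly continuous on bounded sets of $L^2$ if and only if
\[
\int_0^{1/2}\Big(\frac{r\log(1/r)}{\omega(r)}\Big)^{q}\frac{dr}{r\log(1/r)}=\infty,\qquad \frac1p+\frac1q=1,
\]
for at least one player. This is Osgood's condition for $p=\infty$, and it is strictly stronger for finite $p$. If it fails for both players, every pair of nonzero compactly supported initial densities admits a Lipschitz final cost with values in $[0,1]$ whose lower value is $0$ and whose upper value is $1$, although Isaacs' condition holds.
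\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary: 49N70; Secondary: 49N75; 49L25; 35Q49.

\section{Introduction}

In their paper \cite{BCM2}, which continues \cite{BCM1}, Bagagiolo, Capuani and Marzufero introduce a finite-horizon game between two populations $X$ and $Y$ on $\R^d$. The densities obey
\begin{equation}\label{eq:dyn}
m^X_s+\div(\alpha m^X)=0,\qquad m^Y_s+\div(\beta m^Y)=0,
\end{equation}
where $X$ chooses the field $\alpha$ to minimize a cost $J$ and $Y$ chooses $\beta$ to maximize it. Using non-anticipating strategies $\gamma,\delta$ in the sense of \cite{EK}, one defines
\[
\lV=\inf_\gamma\sup_\beta J(\gamma[\beta],\beta),\qquad \uV=\sup_\delta\inf_\alpha J(\alpha,\delta[\alpha]).
\]
The main result of \cite{BCM2} is a comparison theorem for the Isaacs equation on an invariant set which is compact in $H^1$. It yields $\lV=\uV$ on that set when the running cost is independent of the controls.

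The admissible fields in \cite{BCM2} belong to $W^{2,\infty}$, with no uniform bound in that space, and satisfy
\begin{equation}\label{eq:BCM}
\|b\|_{L^\infty}\le M,\qquad \|b\|_{H^1}\le M,\qquad \|\div b\|_{W^{1,\infty}}\le M .
\end{equation}
The estimate of the Hamiltonian on which comparison rests \cite[Lemma 2]{BCM2} uses only $\|\div b\|_{L^\infty}\le M$. That bound also makes the solutions of \eqref{eq:dyn} Lipschitz in $L^2$ with respect to their initial data, uniformly in the controls. Moreover, the dynamics are separated, so Isaacs' condition is automatic. One may therefore suspect that the $H^1$ bound is only a device for obtaining compactness.

In the present paper we show that without it the game can fail to have a value, and we locate the point at which this happens. A bound on $\nabla b$ in $L^2$ amounts to $\|b(\cdot+h)-b\|_{L^2}\le C|h|$. We replace it by
\begin{equation}\label{eq:mod}
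\|b(\cdot+h)-b\|_{L^p}\le C\omega(|h|)\qquad\text{for all }h\in\R^d,
\end{equation}
where $1<p\le\infty$ and $\omega$ is a concave modulus, both possibly different for the two players. With $q$ the exponent conjugate to $p$, we set
\begin{equation}\label{eq:I}
I_p(\omega)=\int_0^{1/2}\Big(\frac{r\log(1/r)}{\omega(r)}\Big)^{q}\frac{dr}{r\log(1/r)} .
\end{equation}
Our costs are independent of the controls and uniformly continuous on bounded sets of $L^2$. (The costs in \cite{BCM2} are continuous in $H^1$; on the compact set used there the two topologies agree.) We prove the following alternative.
\begin{itemize}
\item If $I_p(\omega)=\infty$ for \emph{one} player, the game has a value for all initial densities in $L^2$ (Theorem \ref{thm:value}). Apart from this, the players need only have bounded speed and bounded divergence.
\item If $d\ge2$ and $I_p(\omega)<\infty$ for \emph{both} players, then for every horizon and all nonzero compactly supported initial densities there is a Lipschitz final cost with values in $[0,1]$ such that $\lV=0$ and $\uV=1$ (Theorem \ref{thm:novalue}).
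\end{itemize}
In the second case the Isaacs problem has two distinct bounded continuous viscosity solutions on the invariant, non-compact set of compactly supported Lipschitz densities (Theorem \ref{thm:isaacs}). The value also fails to exist for the overlap cost $\int m^Xm^Y$ of the lions and antelopes of \cite{BCM2}, if the lions can copy the antelopes and both start from the same sufficiently concentrated density. As an illustration of the threshold, take $p=2$ and
\[
\omega(r)=r\log(1/r)\,\big(\log\log(1/r)\big)^a\qquad\text{for small }r .
\]
Then the value exists for all our costs exactly when $a\le1/2$, whereas Osgood's condition holds up to $a=1$.

The mechanism is the following. When $I_p(\omega)<\infty$, a mass can send part of its $L^2$ norm to infinite frequency in finite time. No admissible control completes this process. However, a player who reacts to the opponent can run it in portions, and can always end the game at a finer scale than the opponent after finitely many switches. Whichever player holds the strategy can do so.

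Existence of the value through viscosity solutions goes back to \cite{ES}. We refer to \cite{KSS} for games in Hilbert spaces and to \cite{MQ,MB} for games on the Wasserstein space. Costs that are continuous for weak convergence do not see the fine scales used here. Delaying a player's control is a classical device for separated dynamics \cite{VL,F}. We use it on two time scales, because a mere $L^\infty$ bound on the divergence gives compactness only up to an error. The nearest precedent that we know for our negative result is the lion and man game of \cite{BLW}, where both players can have winning strategies. The payoff there is exact capture, while ours is Lipschitz.

On the side of the transport equation, our compactness estimate is a scale-by-scale version of the argument of Crippa and De Lellis \cite{CDL}. Well-posedness under the pointwise condition $|b(x)-b(y)|\le\omega(|x-y|)(G(x)+G(y))$, with $G\in L^p$ and $\omega$ Osgood, is studied in \cite{LL,DF}. For finite $p$ that condition is stronger than \eqref{eq:mod}. Mixing in finite time underlies Depauw's example \cite{D}. For $p=\infty$, the sharpness of Osgood's condition for uniqueness is proved by Colombo and Kumar \cite{CK}, who let several scales act simultaneously, and by Liss, Luan and Tan \cite{LLT}, who use phase-averaged shears to send Fourier mass to infinity on $\mathbb T^2$. Random sinusoidal shears come from \cite{P}, and their analysis through a drift inequality for pairs of particles is in the spirit of \cite{BCG}. What we add to these ideas is a schedule in which different scales act at the same time in disjoint slabs. This produces the exponent $q$ in \eqref{eq:I}.

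The paper is organized as follows. Section \ref{sec:mass} concerns the evolution of a single mass. In Section \ref{sec:game} we define the game, prove the two halves of the alternative and discuss the Isaacs equation. Section \ref{sec:ex} contains two examples, and Section \ref{sec:open} some remaining questions.

\section{On the evolution of one mass: compactness and mixing}\label{sec:mass}

We fix $T,M>0$. The norm and scalar product of $L^2=L^2(\R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\hat f$ is the unitary Fourier transform. We write $\Pi_L$ for the orthogonal projection onto the frequencies $|\xi|\le L$, and $\Pi_L^\perp=\mathrm{Id}-\Pi_L$. The space of compactly supported Lipschitz functions is denoted by $\cW$.

\subsection{The controls and the continuity equation}

A \emph{control set} is any set which contains the zero field and is contained in
\[
\big\{b\in W^{2,\infty}(\R^d,\R^d)\cap H^1(\R^d,\R^d):\ \|b\|_{L^\infty}\le M,\ \|\div b\|_{L^\infty}\le M\big\}.
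\]
As in \cite{BCM2}, a \emph{control} on $[t,T]$ is an element of $L^2([t,T],W^{2,\infty}\cap H^1)$ with values in the control set.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. For $1<p\le\infty$ and $c>0$ we put
\begin{gather*}
[b]_{p,\omega}=\sup_{h\ne0}\frac{\|b(\cdot+h)-b\|_{L^p}}{\omega(|h|)},\\
\cD_c=\big\{b\in C_c^\infty(\R^d,\R^d):\ \div b=0,\ \|b\|_{L^\infty}+\|b\|_{L^2}+[b]_{p,\omega}\le c\big\}.
\end{gather*}

\begin{definition}\label{def:type}
A control set is $(p,\omega)$-bounded if $[\cdot]_{p,\omega}$ is bounded on it. It is $(p,\omega)$-rich if it contains $\cD_c$ for some $c>0$. It is of type $(p,\omega)$ if it has both properties.
\end{definition}

The set defined by \eqref{eq:BCM} is of type $(2,\omega)$ with $\omega(r)=r$. Replacing its $H^1$ bound by \eqref{eq:mod} gives a set of type $(p,\omega)$. The type does not change if we lower the maximal speed or require incompressibility.

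Let $\beta$ be a control, and let $\Phi(x,t,s)$ be the position at time $s$ of its trajectory through $x$ at time $t$. The map $\Phi(\cdot,t,s)$ is bi-Lipschitz, moves points by at most $M|s-t|$, and has Jacobian between $e^{-M|s-t|}$ and $e^{M|s-t|}$. The solution $m(s)=m(\cdot,s;\beta,t,f)$ of $m_s+\div(\beta m)=0$ with $m(t)=f\in L^2$ is
\begin{equation}\label{eq:formula}
m(x,s)=f(\Phi(x,s,t))\exp\Big(-\int_t^s\div\beta(\Phi(x,s,s'),s')\,ds'\Big).
\end{equation}
It is linear in $f$, and it preserves nonnegativity and the space $\cW$. We allow signed data for convenience.

\begin{lemma}\label{lem:basic}
The solution \eqref{eq:formula} has the following properties.
\begin{itemize}
\item[(i)] The function $\|m(s)\|^2$ is Lipschitz, and $\big|\frac d{ds}\|m(s)\|^2\big|\le M\|m(s)\|^2$ a.e.
\item[(ii)] $\|\Pi_Lm(s_2)-\Pi_Lm(s_1)\|\le ML\int_{s_1}^{s_2}\|m(s)\|\,ds$ for $t\le s_1\le s_2\le T$.
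\item[(iii)] If $f\in\cW$, then $\|m(t+\tau)-f\|\le C_f\tau$, with $C_f$ independent of $t$ and $\beta$. Moreover, for every $u\in L^2$,
\[
\langle u,m(t+\tau)-f\rangle=-\int_t^{t+\tau}\langle u,\div(\beta(s)f)\rangle\,ds+o(\tau)
\]
as $\tau\to0^+$, uniformly in $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
A change of variables gives $\|m(s)\|^2=\int f(x)^2\exp\big(-\int_t^s\div\beta(\Phi(x,t,s'),s')ds'\big)dx$, and (i) follows. Point (ii) follows from the equation and from $\|\Pi_L\div(\beta m)\|\le LM\|m\|$. The first part of (iii) is immediate from \eqref{eq:formula}. If $u\in H^1$, the remainder in the second part equals $\int_t^{t+\tau}\langle\nabla u,\beta(s)(m(s)-f)\rangle ds=O(\tau^2)$. For general $u$ it is linear in $u$ and bounded by $C\tau\|u\|$, uniformly in $\beta$, so we conclude by density.
\end{proof}

We shall use a discrete form of \eqref{eq:I}. For $j\ge0$ let
\[
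r_j=2^{-2^j},\qquad \Lambda_j=\frac{\omega(r_j)}{r_j},\qquad w_j=\frac{2^j}{\Lambda_j}.
\]
On $[r_{j+1},r_j]$ we have $\Lambda_j\le\omega(r)/r\le\Lambda_{j+1}$ by concavity, and $\log(1/r)$ is comparable to $2^j$. The integral of $1/(r\log(1/r))$ over this interval is $\log2$. Hence the interval contributes to \eqref{eq:I} an amount between $C^{-1}w_{j+1}^q$ and $Cw_j^q$, and
\begin{equation}\label{eq:discrete}
I_p(\omega)=\infty\quad\Longleftrightarrow\quad\sum_jw_j^q=\infty .
\end{equation}

\subsection{A compactness estimate when the integral diverges}

\begin{proposition}\label{prop:tail}
Let the control set be $(p,\omega)$-bounded, with $I_p(\omega)=\infty$. There is $C_1=C_1(M,T)$ with the following property. For every $f\in L^2$ and $0\le t<t+\tau\le T$ there exists $L$ such that
\[
\|\Pi_L^\perp m(\cdot,s;\beta,t,f)\|\le C_1\tau\|f\|\qquad\text{for all controls $\beta$ and all }s\in[t,t+\tau].
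\]
\end{proposition}

\begin{proof}
Put $F=f\circ\Phi(\cdot,s,t)$. By \eqref{eq:formula},
\[
\|m(s)-F\|\le(e^{M\tau}-1)e^{MT/2}\|f\|\le Me^{3MT/2}\tau\|f\| .
\]
Since $\Pi_L^\perp\to0$ uniformly on compact sets, it suffices to show that the functions $F$ form a relatively compact subset of $L^2$ as $s$ and $\beta$ vary. The operators $f\mapsto F$ are uniformly bounded, so we may assume $f\in\cW$. Then there is a ball $B$ containing the supports of all $F(\cdot+h)$ with $|h|\le1$.

Fix integers $0\le j_0<j_1$ and $0<|h|\le r_{j_1}$. In this proof, constants do not depend on $j,j_0,j_1,h,s,\beta$. Set
\[
\rho(x,s')=|\Phi(x+h,s,s')-\Phi(x,s,s')|,\qquad E=\{x\in B:\rho(x,t)\ge r_{j_0}\}.
\]
As $f$ is bounded and Lipschitz,
\begin{equation}\label{eq:transl}
\|F(\cdot+h)-F\|^2\le C\big(r_{j_0}^2+|E|\big).
\end{equation}

For $b$ in the control set, let $b_j$ be its mollification at scale $r_j$. Then $\|b-b_j\|_{L^p}\le C\omega(r_j)$ and $\|\nabla b_j\|_{L^p}\le C\Lambda_j$. Recall that the Hardy--Littlewood maximal operator $\mathsf M$ is bounded on $L^p$, and that smooth functions satisfy $|u(x)-u(y)|\le C_d|x-y|(\mathsf M|\nabla u|(x)+\mathsf M|\nabla u|(y))$; see \cite[Appendix A]{CDL}. Hence $G_j=C_d\mathsf M|\nabla b_j|+|b-b_j|/r_j$ satisfies $\|G_j\|_{L^p}\le C\Lambda_j$ and
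\[
|b(x)-b(y)|\le|x-y|\big(G_j(x)+G_j(y)\big)\qquad\text{whenever }|x-y|\ge r_j .
\]
We write $G_j(\cdot,s')$ for this function when $b=\beta(s')$.

For $j_0<j\le j_1$ consider the pairwise disjoint sets
\[
A_j=\{(x,s')\in E\times[t,s]:\ r_j<\rho(x,s')<r_{j-1}\}.
\]
If $x\in E$, the Lipschitz function $\rho(x,\cdot)$ crosses $(r_j,r_{j-1})$, because $\rho(x,s)=|h|$. Therefore
\begin{align*}
|E|\log\frac{r_{j-1}}{r_j}&\le\iint_{A_j}\frac{|\partial_{s'}\rho|}{\rho}\,dx\,ds'\\
&\le\iint_{A_j}\Big(G_j(\Phi(x+h,s,s'),s')+G_j(\Phi(x,s,s'),s')\Big)dx\,ds'\le C\Lambda_j|A_j|^{1/q},
\end{align*}
by H\"older's inequality and the bound on the Jacobians. The logarithm equals $2^{j-1}\log2$, so $w_j^q|E|^q\le C|A_j|$. Summing over $j$, we obtain
\[
|E|^q\sum_{j_0<j\le j_1}w_j^q\le CT|B| .
\]
By \eqref{eq:discrete}, the right-hand side of \eqref{eq:transl} becomes arbitrarily small if we take first $j_0$ and then $j_1$ large. The Kolmogorov--Riesz theorem gives the required compactness.
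\end{proof}

\subsection{Mixing in finite time when the integral converges}

A \emph{cascade of duration $\sigma$} is a map $\alpha^*$ from $[0,\sigma)$ into the smooth, compactly supported, divergence-free fields of the control set, which is piecewise constant with finitely many jumps on each $[0,\theta]$, $\theta<\sigma$. Let $g(\theta)$ be the solution which it produces from $f\in L^2$. Then $\|g(\theta)\|=\|f\|$. By Lemma \ref{lem:basic}(ii), $g(\theta)$ has a weak limit $g_*$ as $\theta\uparrow\sigma$, and
\begin{equation}\label{eq:weak}
\|\Pi_Lg(\theta)\|\le\|g_*\|+ML(\sigma-\theta)\|f\|\qquad\text{for all }L>0,\ \theta\in[0,\sigma).
\end{equation}

\begin{proposition}\label{prop:mix}
Let $d\ge2$ and $\sigma>0$, and let the control set be $(p,\omega)$-rich, with $I_p(\omega)<\infty$.
\begin{itemize}
\item[(i)] For all $R,\eta>0$ there is $\nu>0$ such that every $f\in L^2$ which vanishes outside a subset of $B_R$ of measure at most $\nu$ admits a cascade of duration $\sigma$ with $\|g_*\|\le\eta\|f\|$.
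\item[(ii)] Every nonzero compactly supported $f\in L^2$ admits a cascade of duration $\sigma$ with $\|g_*\|<\|f\|$.
\end{itemize}
\end{proposition}

The proof requires two lemmas. Let $k,e$ be the first two columns of a Haar-distributed matrix in $O(d)$, and let $\vartheta$ be independent of them and uniform on $[0,2\pi]$. A \emph{random shear at scale $r$} is the field
\[
u(x)=Kr\sin(k\cdot x/r+\vartheta)\,e ,
\]
where $K$ is a constant fixed below. Since $k\cdot e=0$, its time-one map is $S=\mathrm{id}+u$. This map preserves Lebesgue measure, and $S^{-1}=\mathrm{id}-u$. We introduce the correlation of a function $f\in L^2$ and a Markov operator:
\begin{gather*}
\cR_f(z)=\int f(x)f(x+z)\,dx=\int|\hat f(\xi)|^2e^{i\xi\cdot z}\,d\xi,\\
P_rF(z)=\E F(z'),\qquad z'=z+2Kr\sin\Big(\frac{k\cdot z}{2r}\Big)\cos\vartheta\;e .
\end{gather*}
The operator $P_r$ commutes with the action of $O(d)$.

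\begin{lemma}\label{lem:shear}
We have $\E\,\cR_{f\circ S^{-1}}=P_r\cR_f$. Moreover, there are $K,C_0>0$, depending only on $d\ge2$, such that $\Theta(z)=|z|^{-1/4}$ satisfies
\[
P_r\Theta\le\tfrac12\Theta+C_0r^{-1/4}\qquad\text{for all }r>0.
\]
\end{lemma}

\begin{proof}
A change of variables gives $\cR_{f\circ S^{-1}}(z)=\int f(y)f(S^{-1}(S(y)+z))\,dy$, and
\[
S^{-1}(S(y)+z)=y+z+u(y)-u(y+z)=y+z-2Kr\sin\Big(\frac{k\cdot z}{2r}\Big)\cos\Big(\vartheta+\frac{k\cdot(2y+z)}{2r}\Big)e .
\]
For fixed $y$ this has the law of $y+z'$, which proves the first statement.

Let $C_0=\E|k_1|^{-1/4}<\infty$, so that $\E|k\cdot z|^{-1/4}=C_0\Theta(z)$. If $|z|>r$, then $|z'|\ge|k\cdot z'|=|k\cdot z|$ gives $P_r\Theta(z)\le C_0r^{-1/4}$.

Now let $0<|z|\le r$. The density of $\cos\vartheta$ belongs to $L^{3/2}(-1,1)$, so H\"older's inequality gives $\sup_{a\in\R}\E|a+\cos\vartheta|^{-1/4}<\infty$. We have $|z'|\ge|e\cdot z'|$, and the coefficient of $\cos\vartheta$ in $e\cdot z'$ has absolute value at least $K|k\cdot z|/2$. Integrating first in $\vartheta$, we find $P_r\Theta(z)\le CK^{-1/4}C_0\Theta(z)$. It remains to take $K$ large.
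\end{proof}

The next lemma says that, in a prescribed time, almost all of the norm located above a certain frequency can be moved above any other frequency.

\begin{lemma}\label{lem:refine}
Let $d\ge2$ and $I_p(\omega)<\infty$. For all $c,R,\tau,\eta>0$ there is $L_0$ with the following property. For every $L>0$ and every $f\in L^2$ vanishing outside $B_R$, some piecewise constant field $[0,\tau]\to\cD_c$, with finitely many jumps, transports $f$ to a function $g$ with
\[
\|\Pi_Lg\|\le\|\Pi_{L_0}f\|+\eta\|f\| .
\]
\end{lemma}

\begin{proof}
We use the scales $r_j$ with $1\le j_0\le j\le j_1$. The index $j_0$ will be chosen independently of $f$ and $L$, whereas $j_1$ will depend on $L$. Constants denoted by $C$ depend only on $d,p,\omega,R,\tau$.

\smallskip\noindent\emph{Step 1: parameters.} Put $\tilde w_j=\sum_{i\ge0}2^{-|i-j|/2}w_i$. By \eqref{eq:discrete} and Young's inequality, $\sum_j\tilde w_j^q<\infty$. Also $\tilde w_j\ge w_j$ and $2^{-1/2}\le\tilde w_{j+1}/\tilde w_j\le2^{1/2}$. Thus $\lambda_j=2^j/\tilde w_j$ satisfies, for $j\ge1$,
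\[
\lambda_j\le\Lambda_j,\qquad\lambda_{j+1}\ge2^{1/2}\lambda_j,\qquad\lambda_{j+1}r_{j+1}\le2^{-1/2}\lambda_jr_j .
\]
It follows that
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\lambda_j\min\{r,r_j\}\le C\omega(r)\qquad\text{for all }r>0.
\end{equation}
Indeed, each term is at most $\omega(r)$, because $\omega$ is concave and nondecreasing. The terms with $r_j\ge r$ increase geometrically, and the remaining ones decrease geometrically.

For $j\ge j_0$ define
\[
W=\Big(\sum_{i\ge j_0}\tilde w_i^q\Big)^{1/q},\qquad N_j=\big\lceil(W/\tilde w_j)^q\big\rceil,\qquad v_j=1/N_j .
\]
Then
\begin{equation}\label{eq:N}
\sum_{j\ge j_0}v_j\le1,\qquad 2^jN_j^{1/q}\le2W\lambda_j,\qquad N_j\le C2^{qj/2}.
\end{equation}
Consequently $\varrho(j_0):=W+\sum_{j\ge j_0}2^jN_jr_j$ tends to $0$ as $j_0\to\infty$.

\smallskip\noindent\emph{Step 2: shears and their localization.} For each $j_0\le j\le j_1$ draw $2^j$ random shears at scale $r_j$, all independent. Let $\Psi_j$ be the composition of their time-one maps, and let $\Psi=\Psi_{j_1}\circ\dots\circ\Psi_{j_0}$.

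Cut $Q=(-R-1,R+1)^d$, orthogonally to the first axis, into $N_j$ equal open slabs $Q_{j,1},\dots,Q_{j,N_j}$, numbered from left to right. For each slab choose $\chi\in C_c^\infty(Q_{j,i})$ which equals $1$ at the points of the slab at distance at least $r_j$ from its boundary, and which satisfies $|\nabla^n\chi|\le Cr_j^{-n}$ for $n=0,1,2$. Replace each shear $u$ at scale $r_j$ by
\[
\tilde u=(k\cdot\nabla H)e-(e\cdot\nabla H)k,\qquad H(x)=-Kr_j^2\chi(x)\cos(k\cdot x/r_j+\vartheta).
\]
This field is smooth, divergence-free and supported in $Q_{j,i}$. It equals $u$ in the interior of $\{\chi=1\}$, and $|\tilde u|\le Cr_j$, $|\nabla\tilde u|\le C$. Let $\tilde\Psi_{j,i}$ be the composition of the $2^j$ corresponding time-one maps, in the same order as in $\Psi_j$. Put
\[
\tilde\Psi_j=\tilde\Psi_{j,N_j}\circ\dots\circ\tilde\Psi_{j,1},\qquad\tilde\Psi=\tilde\Psi_{j_1}\circ\dots\circ\tilde\Psi_{j_0}.
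\]

Each shear moves points by at most $Kr_j$. Hence $\tilde\Psi_j=\Psi_j$ at the points of $Q$ whose distance from the boundaries of the slabs exceeds $(2^jK+1)r_j$. The other points of $Q$ form a set of measure at most $C2^jN_jr_j$. Since every $\tilde\Psi_j$ preserves $Q$ and Lebesgue measure,
\begin{equation}\label{eq:bad}
|E|\le C\varrho(j_0),\qquad\text{where }E=\{x\in Q:\tilde\Psi(x)\ne\Psi(x)\}.
\end{equation}

\smallskip\noindent\emph{Step 3: the schedule.} We realize $\tilde\Psi$ as the time-$\tau$ map of a field with values in $\cD_c$. Set $a_{j_0}=0$ and $a_{j+1}=a_j+v_j+v_{j+1}$, so that $a_j\le2$. Assign to $Q_{j,i}$ the time window
\[
T_{j,i}=\Big[\tfrac\tau3\big(a_j+(i-1)v_j\big),\ \tfrac\tau3\big(a_j+iv_j\big)\Big)\subset[0,\tau].
\]
In this window run the $2^j$ localized fields of the slab one after another, for equal times, each multiplied by $3\cdot2^jN_j/\tau$. By themselves they produce $\tilde\Psi_{j,i}$. Our field is the sum of these contributions over all slabs.

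Suppose that $j<j'$ and that $Q_{j,i}$ meets $Q_{j',i'}$. Then $(i-1)v_j<i'v_{j'}$, and so
\[
a_j+iv_j<a_j+v_j+v_{j'}+(i'-1)v_{j'}\le a_{j'}+(i'-1)v_{j'} .
\]
Thus $T_{j,i}$ ends before $T_{j',i'}$ begins. In particular, slabs which are active at the same time are disjoint. The time-$\tau$ map is therefore a finite composition of flows, each supported in one slab. Flows in disjoint slabs commute, and flows in intersecting slabs already occur in the order of increasing $j$. Reordering the factors shows that the time-$\tau$ map is $\tilde\Psi$.

At each time the field has the form $b=\sum_jb_j$, where $b_j$ is supported in a set of measure $|Q|/N_j$ and
\[
|b_j|\le C2^jN_jr_j,\qquad|\nabla b_j|\le C2^jN_j .
\]
Hence $\|b\|_{L^\infty}+\|b\|_{L^2}\le C\varrho(j_0)$. By \eqref{eq:N} and \eqref{eq:sum},
\[
\|b(\cdot+h)-b\|_{L^p}\le C\sum_j2^jN_j^{1-1/p}\min\{|h|,r_j\}\le CW\omega(|h|).
\]
We now fix $j_0$ so large that $b\in\cD_c$ and $|E|\le\eta^2/16$, for every $j_1$ and every realization of the shears.

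\smallskip\noindent\emph{Step 4: the frequency estimate.} Let $Z$ be a centered Gaussian vector with covariance $\varepsilon^2\mathrm{Id}$, where $\varepsilon=\eta/(2L)$, independent of the shears. Start a Markov chain at $Z_{j_1+1}=Z$. For $j=j_1,j_1-1,\dots,j_0$, obtain $Z_j$ from $Z_{j+1}$ by $2^j$ transitions with operator $P_{r_j}$. Applying Lemma \ref{lem:shear} repeatedly, beginning with the last shear, we get
\begin{equation}\label{eq:dual}
\E\,\cR_{f\circ\Psi^{-1}}(Z)=\E\,\cR_f(Z_{j_0}).
\end{equation}
By the same lemma, the numbers $y_j=r_j^{1/4}\,\E|Z_j|^{-1/4}$ satisfy
\[
y_j\le2^{-2^j}(r_j/r_{j+1})^{1/4}y_{j+1}+2C_0=r_j^{3/4}y_{j+1}+2C_0\le\tfrac12y_{j+1}+2C_0 .
\]
Choose $j_1$ so large that $y_{j_1+1}\le4C_0$. Then $y_{j_0}\le4C_0$.

The law of $Z_{j_0}$ is rotation invariant. Since $d\ge2$, the Fourier transform of the uniform measure on the unit sphere is bounded by $C|\xi|^{-1/4}$. Therefore
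\[
\big|\E e^{i\xi\cdot Z_{j_0}}\big|\le C|\xi|^{-1/4}\,\E|Z_{j_0}|^{-1/4}\le C(r_{j_0}|\xi|)^{-1/4}.
\]
Choose $L_0$ so that the last expression is at most $\eta^2/8$ for $|\xi|\ge L_0$. This choice does not involve $f$, $L$ or $j_1$. For $|\xi|\le L$ we have $1\le e^{-\varepsilon^2|\xi|^2/2}+\eta^2/8$, so \eqref{eq:dual} gives
\begin{equation}\label{eq:ideal}
\E\|\Pi_L(f\circ\Psi^{-1})\|^2\le\E\,\cR_f(Z_{j_0})+\frac{\eta^2}8\|f\|^2\le\|\Pi_{L_0}f\|^2+\frac{\eta^2}4\|f\|^2 .
\end{equation}

Finally, let $\zeta$ be uniform on $(0,1)^d$ and independent of the shears. The function $f_\zeta=f(\cdot+\zeta)$ vanishes outside $Q$, so
\[
\|f_\zeta\circ\tilde\Psi^{-1}-f_\zeta\circ\Psi^{-1}\|\le2\|f_\zeta\mathbf 1_E\|,\qquad\E\|f_\zeta\mathbf 1_E\|^2\le\|f\|^2\,\E|E|\le\frac{\eta^2}{16}\|f\|^2 .
\]
Applying \eqref{eq:ideal} to $f_\zeta$, we conclude that $\E\|\Pi_L(f_\zeta\circ\tilde\Psi^{-1})\|\le\|\Pi_{L_0}f\|+\eta\|f\|$. Some realization satisfies the same inequality. Translating its field by $\zeta$ proves the lemma.
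\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:mix})]
(i) Let $\cD_c$ be contained in the control set. For $n\ge1$, let $L_n$ be the threshold given by Lemma \ref{lem:refine} for the radius $R+M\sigma$, the time $2^{-n}\sigma$ and the error $2^{-n-1}\eta$. We may enlarge it so that $L_n\ge n$. Starting from $g_0=f$, obtain $g_n$ from $g_{n-1}$ by that lemma with $L=L_{n+1}$. All these functions vanish outside $B_{R+M\sigma}$. The concatenation of the fields is a cascade of duration $\sigma$, and by induction
\[
\|\Pi_{L_{n+1}}g_n\|\le\|\Pi_{L_1}f\|+\tfrac\eta2\|f\| .
\]
Since $g_n\rightharpoonup g_*$ and $L_n\to\infty$, the same bound holds for $\|g_*\|$. Moreover,
\[
\|\Pi_{L_1}f\|\le C_dL_1^{d/2}\|f\|_{L^1}\le C_dL_1^{d/2}\nu^{1/2}\|f\|,
\]
and it suffices to take $\nu$ small.

(ii) Take a cascade constructed in (i), with $\eta=1/2$, for some nonzero datum. The map $\mathsf S$ which sends an arbitrary datum to its weak limit under this cascade is a linear contraction of $L^2$. Hence
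\[
\{u\in L^2:\|\mathsf Su\|=\|u\|\}=\ker(\mathrm{Id}-\mathsf S^*\mathsf S)
\]
is a closed subspace, and it is proper. If $f\ne0$ has compact support, then $\hat f$ is analytic and hence nonzero almost everywhere. By Plancherel's theorem the translates of $f$ span a dense subspace of $L^2$. One of them must therefore lose norm under $\mathsf S$. Since $\cD_c$ is translation invariant, a translate of the cascade has the required property for $f$.
\end{proof}

\section{The differential game}\label{sec:game}

Let $\tilde\cA$ and $\tilde\cB$ be the control sets of $X$ and $Y$, and let $\cA(t)$ and $\cB(t)$ be their controls on $[t,T]$. We assume throughout that
\begin{itemize}
\item[(C)] the running cost $\ell:L^2\times L^2\times[0,T]\to\R$ and the final cost $\psi:L^2\times L^2\to\R$ are uniformly continuous on bounded sets.
\end{itemize}
If $m^X,m^Y$ solve \eqref{eq:dyn} with data $\bar m^X,\bar m^Y$ at time $t$, the cost is
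\[
J(\bar m^X,\bar m^Y,t,\alpha,\beta)=\int_t^T\ell(m^X(s),m^Y(s),s)\,ds+\psi(m^X(T),m^Y(T)).
\]
We denote by $\Gamma(t)$ the set of non-anticipating maps $\gamma:\cB(t)\to\cA(t)$: if two controls agree a.e.\ on an interval $[t,t']$, then so do their images. The set $\Delta(t)$ of strategies $\delta:\cA(t)\to\cB(t)$ is defined in the same way. The values are
\begin{align*}
\lV(\bar m^X,\bar m^Y,t)&=\inf_{\gamma\in\Gamma(t)}\sup_{\beta\in\cB(t)}J(\bar m^X,\bar m^Y,t,\gamma[\beta],\beta),\\
\uV(\bar m^X,\bar m^Y,t)&=\sup_{\delta\in\Delta(t)}\inf_{\alpha\in\cA(t)}J(\bar m^X,\bar m^Y,t,\alpha,\delta[\alpha]).
\end{align*}

\subsection{Dynamic programming and existence of the value}

\begin{theorem}\label{thm:value}
Let $d\ge1$ and assume (C). Suppose that one of the two control sets is $(p,\omega)$-bounded, with $1<p\le\infty$ and $I_p(\omega)=\infty$. Then $\lV=\uV$ on $L^2\times L^2\times[0,T]$.
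\end{theorem}

We shall use the part of the dynamic programming principle which is common to the two values.

\begin{lemma}\label{lem:dpp}
Let the control sets be arbitrary and the costs bounded, and let $V$ be either $\lV$ or $\uV$. Given $f,g\in L^2$, $0\le t<t'\le T$ and controls $\alpha,\beta$ on $[t,t']$, put
\[
\cJ_V(f,g;\alpha,\beta)=\int_t^{t'}\ell(m^X(s),m^Y(s),s)\,ds+V(m^X(t'),m^Y(t'),t'),
\]
where the masses start from $f,g$ at time $t$. Then
\[
\sup_\beta\inf_\alpha\cJ_V(f,g;\alpha,\beta)\le V(f,g,t)\le\inf_\alpha\sup_\beta\cJ_V(f,g;\alpha,\beta).
\]
\end{lemma}

\begin{proof}
We treat $\lV$, the other case being symmetric. Fix $\alpha$ on $[t,t']$ and follow it by an $\varepsilon$-optimal strategy for the position reached at time $t'$. This defines an element of $\Gamma(t)$ and gives the upper bound. Next, fix $\gamma\in\Gamma(t)$ and $\beta$ on $[t,t']$. They determine a control $\alpha$ on $[t,t']$, and the responses of $\gamma$ to the continuations of $\beta$ define an element of $\Gamma(t')$. The supremum of the cost over these continuations is thus at least $\cJ_{\lV}(f,g;\alpha,\beta)$. This gives the lower bound.
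\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:value})]
Exchanging the players and the sign of the costs if necessary, we assume that the hypothesis holds for $\tilde\cA$. Fix an initial position $(\bar m^X,\bar m^Y,t_0)$ with $t_0<T$. By Lemma \ref{lem:basic}(i), all reachable densities lie in a ball of $L^2$. Composing the costs with the projection onto this ball, we may assume that they are bounded and uniformly continuous. Such functions are uniform limits of bounded Lipschitz functions, and the values pass to uniform limits. After multiplication by a constant, we may thus assume that $\ell$ and $\psi$ are bounded and $1$-Lipschitz in the first variable.

Let $V_1,V_2\in\{\lV,\uV\}$ and define the bounded function
\[
U(f,f',t)=\sup_{g\in L^2}\big(V_1(f,g,t)-V_2(f',g,t)\big).
\]
It suffices to prove $U(\bar m^X,\bar m^X,t_0)\le0$. We have $U(f,f',T)\le\|f-f'\|$. By Lemma \ref{lem:dpp}, for every control $\alpha$ on $[t,t']$,
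\[
V_1(f,g,t)-V_2(f',g,t)\le\sup_\beta\sup_{\alpha'}\big(\cJ_{V_1}(f,g;\alpha,\beta)-\cJ_{V_2}(f',g;\alpha',\beta)\big).
\]
The trajectory of $Y$ is the same in the two terms. Writing $m(s)=m(\cdot,s;\alpha,t,f)$ and $m'(s)=m(\cdot,s;\alpha',t,f')$, we obtain, for every $\alpha$,
\begin{equation}\label{eq:U}
U(f,f',t)\le\sup_{\alpha'}\Big\{\int_t^{t'}\|m(s)-m'(s)\|\,ds+U(m(t'),m'(t'),t')\Big\}.
\end{equation}
Only controls of $X$ appear in this inequality.

We claim that for all $f,f'\in L^2$ and $0\le t<t+\tau\le T$ there are controls $\alpha,\alpha'$ on $[t,t+\tau]$ such that
\begin{gather}
U(f,f',t)\le\int_t^{t+\tau}\|m(s)-m'(s)\|\,ds+U(m(t+\tau),m'(t+\tau),t+\tau)+\tau^2,\label{eq:step1}\\
\|m(s)-m'(s)\|^2\le e^{M\tau}\|f-f'\|^2+\tau^2+C_1^2\tau^2(\|f\|+\|f'\|)^2\quad\text{on }[t,t+\tau].\label{eq:step2}
\end{gather}
Choose $L$ so that Proposition \ref{prop:tail} holds for both $f$ and $f'$. Divide $[t,t+\tau]$ into $n$ intervals of length $h=\tau/n$, and apply \eqref{eq:U} on each of them in turn. On the first take $\alpha=0$, and on each later one take $\alpha(s)=\alpha'(s-h)$, which has already been selected. Each time, select $\alpha'$ within $\tau^2/n$ of the supremum. This gives \eqref{eq:step1}.

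With $s_h=\max\{t,s-h\}$ we have $m(s)=m(\cdot,s_h;\alpha',t,f)$. By linearity and Lemma \ref{lem:basic}(i)--(ii),
\begin{align*}
\|\Pi_L(m(s)-m'(s))\|&\le\|m(s)-m'(s_h)\|+\|\Pi_L(m'(s_h)-m'(s))\|\\
&\le e^{M\tau/2}\|f-f'\|+MLh\,e^{MT/2}\|f'\| .
\end{align*}
On the other hand, $\|\Pi_L^\perp(m(s)-m'(s))\|\le C_1\tau(\|f\|+\|f'\|)$ by the choice of $L$. The two components are orthogonal and $L$ does not depend on $n$. Hence \eqref{eq:step2} holds for $n$ large, and the claim is proved.

Now take $\tau=(T-t_0)/N$ and apply the claim $N$ times, starting from $f=f'=\bar m^X$. Both trajectories have norm at most $e^{MT/2}\|\bar m^X\|$. Iterating \eqref{eq:step2}, we get $\|m(s)-m'(s)\|^2\le C\tau$ on $[t_0,T]$, with $C$ independent of $N$. Summing \eqref{eq:step1} then gives
\[
U(\bar m^X,\bar m^X,t_0)\le(T+1)\sqrt{C\tau}+T\tau ,
\]
and we let $N\to\infty$.
\end{proof}

\begin{remark}
If $d=1$, the bound on the divergence is a Lipschitz bound. Every control set is then $(\infty,\omega)$-bounded with $\omega(r)=r$, so under (C) the game always has a value. The restriction $d\ge2$ in the next theorem is therefore necessary.
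\end{remark}

\subsection{Games without a value}

\begin{theorem}\label{thm:novalue}
Let $d\ge2$. Suppose that $\tilde\cA$ is $(p_X,\omega_X)$-rich and $\tilde\cB$ is $(p_Y,\omega_Y)$-rich, where $1<p_X,p_Y\le\infty$ and
\[
I_{p_X}(\omega_X)<\infty,\qquad I_{p_Y}(\omega_Y)<\infty .
\]
Then for every $t\in[0,T)$ and all nonzero compactly supported $\bar m^X,\bar m^Y\in L^2$ there is a Lipschitz function $\psi:L^2\times L^2\to[0,1]$ such that, with $\ell=0$,
\[
\lV(\bar m^X,\bar m^Y,t)=0,\qquad\uV(\bar m^X,\bar m^Y,t)=1 .
\]
\end{theorem}

For control sets of types $(p_X,\omega_X)$ and $(p_Y,\omega_Y)$ in dimension $d\ge2$, exactly one of Theorems \ref{thm:value} and \ref{thm:novalue} applies. This is the equivalence stated in the abstract.

The next lemma turns a cascade, which is not an admissible control, into a strategy whose responses are all admissible. It assumes nothing about the opponent beyond bounded speed and divergence.

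\begin{lemma}\label{lem:escape}
Let $\bar m^X,\bar m^Y\in L^2$. Let $\alpha^*$ be a cascade in $\tilde\cA$ of duration $\sigma\le T-t$, and let $g_*$ be the weak limit which it produces from $\bar m^X$. For every $\eta>0$ there is $\gamma\in\Gamma(t)$ with the following property. For each $\beta\in\cB(t)$, the play $(\gamma[\beta],\beta)$ satisfies $\|m^X(T)\|=\|\bar m^X\|$ and, for some integer $n\ge1$ depending on $\beta$,
\[
\|\Pi_nm^X(T)\|\le\|g_*\|+\eta,\qquad\|\Pi_n^\perp m^Y(T)\|\le\eta .
\]
The same statement holds with the players exchanged.
\end{lemma}

\begin{proof}
For $n\ge1$ put
\[
D_n(s)=\|\Pi_n^\perp m^Y(s)\|^2=\|m^Y(s)\|^2-\|\Pi_nm^Y(s)\|^2 .
\]
By Lemma \ref{lem:basic}(i)--(ii), $D_n$ is Lipschitz with constant $C_2n$, where $C_2=3Me^{MT}\|\bar m^Y\|^2$ does not depend on $\beta$. Choose $\kappa\in(0,\sigma)$ such that
\[
C_2\kappa\le\eta^2/2,\qquad M\kappa\|\bar m^X\|\le\eta .
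\]
Set $\theta_0=0$ and $\theta_n=\sigma-\kappa/n$. We call the restriction of $\alpha^*$ to $[\theta_{n-1},\theta_n)$ the $n$-th piece.

The strategy starts by playing the first piece. If the $n$-th piece is completed at a time $t_n<T$, the strategy pauses, that is, it plays the zero field, until
\[
s_n=\inf\{s\in[t_n,T]:D_n(s)\ge\eta^2/2\},
\]
where $s_n=T$ if the set is empty. If $s_n<T$, it then plays the $(n+1)$-th piece, interrupting it at $T$ if necessary.

For fixed $\beta$, the continuous functions $D_n$ decrease pointwise to zero. By Dini's theorem, $\max_{[t,T]}D_n<\eta^2/2$ for all large $n$. Hence only finitely many pieces are started, and $\gamma[\beta]$ is a piecewise constant element of $\cA(t)$. The switches up to any given time depend only on the trajectory of $Y$ up to that time. Thus $\gamma\in\Gamma(t)$.

The time spent playing pieces is strictly less than $\sigma\le T-t$, so some pause has positive length. Let $n$ be the largest index with $s_n>t_n$. By continuity, $D_n(s_n)\le\eta^2/2$. After $s_n$ the strategy plays only pieces of index greater than $n$, without pausing, so $T-s_n\le\kappa/n$. Therefore
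\[
D_n(T)\le\frac{\eta^2}2+C_2n\,\frac\kappa n\le\eta^2 .
\]
Finally, $m^X(T)=g(\theta)$ for some $\theta\in[\theta_n,\sigma)$, where $g$ is the solution along the cascade. Thus $\|m^X(T)\|=\|\bar m^X\|$, and \eqref{eq:weak} gives $\|\Pi_nm^X(T)\|\le\|g_*\|+M\kappa\|\bar m^X\|\le\|g_*\|+\eta$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:novalue})]
By Proposition \ref{prop:mix}(ii), each player $i\in\{X,Y\}$ has a cascade of duration $T-t$ whose weak limit satisfies $\|g_*^i\|<\|\bar m^i\|$. Choose $\mu>0$ so small that
\begin{equation}\label{eq:mu}
\|\bar m^i\|^2-(\|g_*^i\|+\mu)^2\ge\mu^2,\qquad i\in\{X,Y\},
\end{equation}
and define
\[
F_L(f)=\min\Big\{1,\frac{\|\Pi_L^\perp f\|}\mu\Big\},\qquad\psi(f,g)=\sup_{L>0}\big(F_L(g)-F_L(f)\big).
\]
The functions $F_L$ are $1/\mu$-Lipschitz, and they decrease pointwise to zero as $L\to\infty$. Hence $\psi$ is Lipschitz and takes values in $[0,1]$.

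Let $0<\eta\le\mu$. Suppose that $X$ uses the strategy of Lemma \ref{lem:escape}. For every $\beta$, that lemma and \eqref{eq:mu} provide an integer $n$ such that
\[
F_L(m^X(T))=1\quad\text{for }L\le n,\qquad F_L(m^Y(T))\le\eta/\mu\quad\text{for }L\ge n .
\]
The final cost is then at most $\eta/\mu$, and so $\lV(\bar m^X,\bar m^Y,t)\le\eta/\mu$.

Suppose instead that $Y$ uses the corresponding strategy. For every $\alpha$ there is $n$ with $F_n(m^Y(T))=1$ and $F_n(m^X(T))\le\eta/\mu$. Hence $\uV(\bar m^X,\bar m^Y,t)\ge1-\eta/\mu$. We conclude by letting $\eta\to0$.
\end{proof}

\begin{remark}
Both strategies observe only the opponent's density, and each of their responses consists of finitely many smooth incompressible fields. For $\eta<\mu/2$ they cannot be played against each other: a pair of controls with $\alpha=\gamma[\beta]$ and $\beta=\delta[\alpha]$ would have a cost both below and above $1/2$. The construction relies on the fact that, as in \cite{BCM2}, each control has finite $L^2([t,T],W^{2,\infty})$ norm, with no bound on this norm prescribed in advance.
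\end{remark}

\subsection{The Hamilton--Jacobi--Isaacs equation}

The set $\cM=\cW\times\cW\times[0,T]$ is invariant for \eqref{eq:dyn}. We give it the topology of $L^2\times L^2\times[0,T]$. The lower and upper Hamiltonians of \cite{BCM2} are both equal to
\[
H(f,g,t,u,v)=\sup_{a\in\tilde\cA}\langle u,\div(af)\rangle+\inf_{b\in\tilde\cB}\langle v,\div(bg)\rangle-\ell(f,g,t),
\]
so Isaacs' condition holds. Consider the problem
\begin{equation}\label{eq:HJI}
-V_t+H(f,g,t,D_XV,D_YV)=0\quad\text{in }\cM\cap\{t<T\},\qquad V(\cdot,\cdot,T)=\psi .
\end{equation}
We use the notion of solution of \cite[Definition 1]{BCM2}, with $\cM$ in place of the compact set. Thus a continuous $V$ is a subsolution if $-\varphi_t+H(\cdot,D_X\varphi,D_Y\varphi)\le0$ at every local maximum point of $V-\varphi$ relative to $\cM$ with $t<T$, for all $\varphi\in C^1(L^2\times L^2\times[0,T])$. Supersolutions satisfy the opposite inequality at local minima.

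\begin{theorem}\label{thm:isaacs}
Let the control sets be arbitrary and the costs bounded and Lipschitz. Then $\lV$ and $\uV$ are bounded continuous viscosity solutions of \eqref{eq:HJI}, and they are Lipschitz in the densities, uniformly in time. In particular, if $d$ and the control sets are as in Theorem \ref{thm:novalue}, then \eqref{eq:HJI} has two distinct such solutions for $\ell=0$ and a suitable bounded Lipschitz $\psi$.
\end{theorem}

\begin{proof}
Let $V$ be either value. It is bounded, and it is Lipschitz in the densities by linearity and Lemma \ref{lem:basic}(i). For $f,g\in\cW$, Lemma \ref{lem:dpp} and Lemma \ref{lem:basic}(iii) show that $V(f,g,\cdot)$ is Lipschitz. Hence $V$ is continuous.

Let $(f,g,t)$, with $t<T$, be a local maximum point of $V-\varphi$ relative to $\cM$. The positions reached at time $t+\tau$ belong to $\cM$ and lie within $O(\tau)$ of $(f,g,t)$, uniformly in the controls. For small $\tau$, the upper bound in Lemma \ref{lem:dpp} and the expansion in Lemma \ref{lem:basic}(iii) give
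\begin{align*}
0&\le\inf_\alpha\sup_\beta\Big\{\int_t^{t+\tau}\ell(m^X(s),m^Y(s),s)\,ds+\varphi(m^X(t+\tau),m^Y(t+\tau),t+\tau)-\varphi(f,g,t)\Big\}\\
&=\tau\big(\varphi_t-H(f,g,t,D_X\varphi,D_Y\varphi)\big)+o(\tau),
\end{align*}
where the derivatives are evaluated at $(f,g,t)$. This is the subsolution inequality. At a local minimum we use the lower bound in Lemma \ref{lem:dpp}. The expansion is the same, because $\alpha$ and $\beta$ enter its first-order term separately. The last statement follows from Theorem \ref{thm:novalue} with initial densities in $\cW$.
\end{proof}

The identity $2\langle f,\div(af)\rangle=\int f^2\div a$, on which \cite[Lemma 2]{BCM2} is based, holds for all our control sets. So the resulting estimate of the Hamiltonian does not suffice for comparison once the invariant set is no longer compact.

\section{Two examples}\label{sec:ex}

In this section $d\ge2$ and $t<T$.

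\medskip\noindent\emph{First example.} We return to the lions and antelopes of \cite[Section 4]{BCM2}, with $\ell=0$ and $\psi(f,g)=\int fg\,dx$. The antelopes $X$ minimize the overlap and the lions $Y$ maximize it. This cost satisfies (C), so the game has a value under the hypothesis of Theorem \ref{thm:value}.

Suppose instead that $\tilde\cA$ is $(p,\omega)$-rich with $I_p(\omega)<\infty$, and that $\tilde\cB\supset\tilde\cA$. The lions may be much faster than the antelopes. Let both start from the same nonzero, nonnegative, compactly supported density $f\in L^2$. The strategy $\delta[\alpha]=\alpha$ keeps the two densities equal, so Lemma \ref{lem:basic}(i) gives
\[
\uV(f,f,t)\ge e^{-MT}\|f\|^2 .
\]
If the antelopes use the strategy of Lemma \ref{lem:escape}, then
\[
\langle m^X(T),m^Y(T)\rangle\le\|\Pi_nm^X(T)\|\,\|m^Y(T)\|+\|m^X(T)\|\,\|\Pi_n^\perp m^Y(T)\| .
\]
Letting $\eta\to0$, we obtain
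\[
0\le\lV(f,f,t)\le e^{MT/2}\|g_*\|\,\|f\| .
\]
By Proposition \ref{prop:mix}(i), the ratio $\lV(f,f,t)/\uV(f,f,t)$ tends to zero when the support of $f$ stays in a fixed ball and its measure tends to zero.

If all the fields in $\tilde\cB$ are divergence-free, the exponential factors disappear. Proposition \ref{prop:mix}(ii) then gives
\[
\lV(f,f,t)<\|f\|^2=\uV(f,f,t)
\]
for every such $f$, concentrated or not, and for every $t<T$.

\medskip\noindent\emph{Second example.} We compute the threshold in some familiar scales. Let both control sets be of type $(p,\omega)$, where $\omega(r)=r\log(1/r)(\log\log(1/r))^a$ for small $r$ and $a\ge0$. Then $w_j$ is comparable to $j^{-a}$. By \eqref{eq:discrete}, the game has a value for all costs satisfying (C) if and only if
\[
a\le1-\frac1p .
\]
Osgood's condition $\int_0dr/\omega(r)=\infty$ holds if and only if $a\le1$. Thus for every finite $p$ there are Osgood moduli for which the value can fail to exist.

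If $\omega(r)=r^s$ with $0<s<1$, then $I_p(\omega)<\infty$ for every $p$, so H\"older bounds do not guarantee a value. Likewise, suppose that the $H^1$ bound in \eqref{eq:BCM} is replaced, for both players, by an $H^s$ bound with $0<s<1$. Take $\omega(r)=r^{s'}$ with $s<s'<1$. Since $\|b\|_{H^s}\le C(\|b\|_{L^2}+[b]_{2,\omega})$, both control sets are $(2,\omega)$-rich, and Theorem \ref{thm:novalue} applies. Hence the Sobolev exponent $1$ in \cite{BCM2} cannot be lowered for both players. By Theorem \ref{thm:value}, the $H^1$ bound can be removed altogether for one of them.

\section{Some remaining questions}\label{sec:open}

Our results do not cover $p=1$, where the maximal inequality used in Proposition \ref{prop:tail} fails. Theorem \ref{thm:value} does not treat running costs which depend on the controls. Its proof compares the two values through dynamic programming, so it does not assert that \eqref{eq:HJI} has only one viscosity solution on the non-compact set $\cM$ when $I_p(\omega)=\infty$. When both integrals are finite, on the other hand, Theorem \ref{thm:novalue} rules out uniqueness for any notion of solution of \eqref{eq:HJI} which is satisfied by both values.

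\end{document}
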